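# Summing unitary random matrices with adversarial weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues and singular values of a weighted sum of $L$ independent $N\times N$ CUE matrices are described, for large $N$, by Jarosz's master equations. I determine how far this description extends when the complex weights, of unit $\ell^2$ norm, are chosen after the matrices are drawn. The eigenvalue law holds for all weights simultaneously if and only if $L=o(N)$, and the singular value law if and only if $L=o(N^2)$. When $L/N\to\alpha<\infty$, the largest fraction of the eigenvalues that the weights can displace macroscopically is exactly $\min(\alpha,1)$. For uniformly small weights, where the central limit theorem predicts the circular law, I find all the rotationally symmetric laws that occur. For every $\alpha>0$ they include laws with arbitrarily many rings.

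## I. Introduction

### A. Model

#### 1. The weighted sum

Let $\mathbf U_1,\dots,\mathbf U_L$ be independent Haar unitary (CUE) matrices of size $N$, and set
$$\mathbf S(w)=\sum_{l=1}^L w_l\mathbf U_l,\qquad w\in\mathbb S=\Big\{w\in\mathbb C^L:\sum_l|w_l|^2=1\Big\}.$$
The free counterpart is $s(w)=\sum_l w_lu_l$, where the $u_l$ are free Haar unitaries in a von Neumann algebra with trace $\tau$. The vector $w$ may depend on the matrices in any way.

#### 2. The large-size limit

The number $L=L(N)$ may grow with $N$. Almost sure statements hold for any coupling of the different sizes. A sequence of weight vectors is called *small* if $\max_l|w_l|\to0$.

#### 3. Eigenvalue distributions and their potentials

Let $\nu_w$ be the empirical eigenvalue distribution of $\mathbf S(w)$, and $\mu_w$ the Brown measure of $s(w)$. Given a realization of the matrices, call $(\mu,\nu)$ a *limit pair* if $\mu_{w_N}\to\mu$ and $\nu_{w_N}\to\nu$ weakly, for some $w_N\in\mathbb S$, along some subsequence of $N$. Thus $\mu$ is the predicted law and $\nu$ the observed one.

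The logarithmic potential and energy are
$$P_\nu(z)=\int\log|z-\zeta|\,d\nu(\zeta),\qquad I(\mu,\nu)=\int P_\nu\,d\mu,\qquad I(\nu)=I(\nu,\nu).$$
The uniform law on the unit disk is denoted by $\gamma$.

### B. Motivation

#### 1. How arbitrary can the weights be?

Jarosz [1] derived master equations for both spectra of $\mathbf S(w)$, with any $L$ and any deterministic complex weights. They imply that the phases of the weights play no role, that the eigenvalues fill a single ring, and that small weights give the law $\gamma$.

In his application, $\mathbf S(w)$ encodes a superposition of $L$ random maximally entangled states. It is therefore natural to ask whether the equations describe every state in their span.

For $L/N\to\alpha$, I prove that almost surely every limit pair satisfies
$$P_\nu\le P_\mu,\qquad \mu\{P_\nu<P_\mu\}\le\alpha .$$
Conversely, for $\mu=\gamma$ and $\alpha>0$, I construct weights realizing every such $\nu$ that also satisfies $P_\nu(z)\ge\log|z|$. This extra condition is automatic under rotational symmetry.

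#### 2. Earlier work

The measure $\mu_w$ is given by the theorem of Haagerup and Larsen [2]. Convergence of the eigenvalues to it was proved by Basak and Dembo [3] for fixed $L$ and equal weights. This belongs to the theory of the single ring [4,5], which now extends to optimal local scales [6]. Convergence to the Brown measure has recently been proved for arbitrary polynomials in Ginibre and GUE matrices [7,8].

All these results fix the coefficients before the matrices are drawn. I know of no earlier eigenvalue law that is uniform in the coefficients. The usual tool, a lower bound on the least singular value of $\mathbf S(w)-z$, is unsuited to the problem, because varying $w$ sweeps eigenvalues across $z$.

For singular values, uniformity over a random subspace is a familiar consequence of concentration of measure [9]. The instability of non-normal spectra is also well known [10,11], as is the use of dimension counts to prescribe eigenvalues [12]. The main new point is the matching bound: the weights cannot exploit this instability to move more than $L+o(N)$ eigenvalues.

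### C. Plan of the paper

- **Section II** collects the tools from potential theory and free probability.
- **Section III** treats the eigenvalues: the upper bound (III A), the construction (III B), and three examples (III C).
- **Section IV** treats the singular values.
- **Section V** gives a summary and open problems.

## II. Potentials and free probability

### A. Potentials and Brown measures

I use the following standard facts [13,14].

**(P1)** Weak convergence of measures with uniformly bounded supports implies $L^1_{\rm loc}$ convergence of their potentials. An inequality between subharmonic functions that holds almost everywhere holds everywhere.

**(P2)** A sequence of subharmonic functions on $\mathbb C$, locally uniformly bounded above, has a subsequence that either tends to $-\infty$ locally uniformly or converges in $L^1_{\rm loc}$ to a subharmonic function.

**(P3)** For compactly supported probability measures, $I(\mu)+I(\nu)\le2I(\mu,\nu)$.

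**(P4)** The Brown measure of a bounded operator $y$ is the probability measure with potential $\tau\log|y-z|$. Suppose $y$ is block triangular with respect to projections $p_a$ summing to $1$. Then its Brown measure is $\sum_a\tau(p_a)\mu_a$, where $\mu_a$ is the Brown measure of $p_ayp_a$ in the corner algebra with normalized trace.

The next lemma is known in potential theory (compare [15]). I include a proof.

**Lemma 1.** *Let $\mu$ be a compactly supported, absolutely continuous probability measure whose potential is finite everywhere. Let $v\le P_\mu$ be subharmonic, $v\not\equiv-\infty$, with Riesz measure $\omega=\Delta v/2\pi$. Then $\omega|_Z=\mu|_Z$, where $Z=\{v=P_\mu\}$.*

*Proof.* Put $\varphi=P_\mu-v\ge0$. Fix $z\in Z$ and let $B_r$ be the disk of radius $r$ about $z$. By Jensen's formula, the mean of $\varphi$ over $\partial B_r$ is
$$\int_0^r(\mu-\omega)(B_t)\,\frac{dt}t\ \ge0. \tag{1}$$
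The ratio $\mu(B_t)/\omega(B_t)$ converges $\omega$-a.e. to $d\mu/d\omega$ as $t\to0$. By (1) this limit is at least $1$ on $Z$. Hence $\omega|_Z\le\mu|_Z$.

For Lebesgue-a.e. $z\in Z$, the set $Z$ has density one at $z$, both measures of $B_r$ are $O(r^2)$, and $(\mu-\omega)(B_r)/\pi r^2$ tends to the difference $\theta$ of their Lebesgue densities. By (1), the mean of $\varphi$ over $B_r$ is then $\pi\theta r^2/4+o(r^2)$.

In $B_{2r}$, the function $\varphi$ is at most its Poisson integral plus the Green potential of $\omega$. On $B_r$ the first term is $O(r^2)$ by Harnack's inequality. The second has root mean square $O(\omega(B_{2r}))=O(r^2)$. Since $\varphi$ vanishes outside a fraction $o(1)$ of $B_r$, Cauchy–Schwarz shows that its mean is $o(r^2)$. So $\theta=0$. ∎

### B. The free sum

For a bounded $R$-diagonal operator $y$ with trivial kernel, define $f=f(\eta)$ by
$$1/f=\tau\big(\eta\,(y^*y+\eta^2)^{-1}\big),\qquad\eta>0.$$
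The ratio $\eta/f$ increases continuously from $0$ to $1$.

The Haagerup–Larsen theorem [2] says that the Brown measure of $y$ is rotationally symmetric. It is uniform on a circle if $|y|$ is scalar, and absolutely continuous otherwise. Their $S$-transform formula, written in the parameter $\eta$, says that
$$\text{the quantile of }|z|^2\text{ of order }\eta/f\text{ equals }\eta(f-\eta). \tag{2}$$

The operator $s(w)$ is $R$-diagonal, and the symmetrized law of $|s(w)|$ is the free convolution of the laws $\frac12(\delta_{|w_l|}+\delta_{-|w_l|})$ [2]. Subordination [16] at the point $i\eta$ gives numbers $o_l\ge\eta$ with
$$f=o_l+\frac{|w_l|^2}{o_l},\qquad f=\eta+\sum_l\frac{|w_l|^2}{o_l}. \tag{3}$$
Put $M=\eta/f-1$, $M_l=-|w_l|^2/(o_lf)$ and $C=f^{-2}$. Then (2) and (3) become
$$M=\sum_lM_l,\qquad -M(M+1)=C|z|^2,\qquad -M_l(M_l+1)=C|w_l|^2 .$$
This is the eigenvalue master equation of [1].

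We have $\|s(w)\|\le2$ [17], so every sequence $s(w_N)$ has a subsequence converging in $*$-moments.

**Lemma 2.** *For $w\in\mathbb S$ and $\eta>0$, the law of $|s(w)|$ gives mass at most $2\eta$ to $[0,\eta]$, and $\mu_w\{|z|<\eta\}\le\eta^2$.*

*Suppose $s(w_N)\to y$ in $*$-moments. Then $\mu_{w_N}$ converges to the Brown measure $\mu$ of $y$, and $P_\mu$ is bounded below. Either $\mu$ is absolutely continuous, or $\max_l|w_{N,l}|\to1$ and $\mu$ is uniform on the unit circle. If the weights are small, then $\mu=\gamma$ and $y^*y$ has the Marčenko–Pastur law.*

*Proof.* Since $o_l\le f$, (3) gives $f\ge\eta+1/f$. In particular $f\ge1$, so the mass of $[0,\eta]$ is at most $2\eta/f\le2\eta$. Also $\eta(f-\eta)\ge\eta/f$, which by (2) gives the bound on $\mu_w$.

The limit $y$ is $R$-diagonal, and its function $f$ is the pointwise limit of those of $s(w_N)$. So the radial quantiles (2) converge. The bound $f\ge1$ persists, whence $P_\mu\ge P_\mu(0)=\tau\log|y|>-\infty$.

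We have $\tau|s(w)|^2=1$ and $\tau|s(w)|^4=2-\sum_l|w_l|^4$. Thus $|y|$ is scalar only if $\max_l|w_{N,l}|\to1$. For small weights, (3) gives $f=\eta+1/f$ in the limit, which identifies both laws. ∎

### C. Hermitization, uniformly in the weights

**Lemma 3.** *(a) If $L=O(N)$, there is a constant $R$ such that almost surely $\sup_{w\in\mathbb S}\|\mathbf S(w)\|\le R$ for all large $N$.*

*(b) If $L=o(N^2)$, the following holds almost surely. Whenever $s(w_N)\to y$ in $*$-moments along a subsequence, the singular value distribution of $\mathbf S(w_N)-z$ converges to the law of $|y-z|$, for every $z\in\mathbb C$.*

*Proof.* Let $F$ be a $1$-Lipschitz function of $(\mathbf U_l)$ for the $\ell^2$ sum of the Hilbert–Schmidt metrics. By [18, Corollary 17],
$$\mathbb P(F\ge\mathbb EF+t)\le e^{-Nt^2/12}. \tag{4}$$
For $w\in\mathbb S$ and $\|\mathbf B\|_{\rm HS}=1$, the function $\operatorname{Re}\operatorname{Tr}\mathbf B^\dagger\mathbf S(w)$ is centered and $1$-Lipschitz. Nets of size $e^{O(N+L)}$ for $w$ and for rank-one $\mathbf B$ give (a). In case (b), nets of size $e^{O(N^2)}$ for $w$ and for all $\mathbf B$ give $\sup_w\|\mathbf S(w)\|_{\rm HS}=O(\sqrt N)$ almost surely.

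Expand an expected $*$-moment of $\mathbf S(w)$, and group the terms by the partition recording which indices $l$ coincide. Partitions with a singleton contribute zero, as they do for $s(w)$. Every other partition has a coefficient of modulus at most $1$. Asymptotic freeness [19] therefore shows that the expected $*$-moments approach those of $s(w)$ uniformly in $w$.

Fix $z$ and a bounded $1$-Lipschitz function $g$, and put
$$F_w=\tfrac1N\operatorname{Tr}g(|\mathbf S(w)-z|)-\tau g(|s(w)-z|).$$
The method of moments, applied along subsequences, gives $\sup_w|\mathbb EF_w|\to0$.

By the Hoffman–Wielandt inequality, $F_w$ is $N^{-1/2}$-Lipschitz in the matrices, and almost surely $O(1)$-Lipschitz in $w$. A net of $\mathbb S$ with fixed mesh has $e^{o(N^2)}$ points, so (4) gives $\sup_w|F_w|\to0$ almost surely. Countably many $z$ and $g$ suffice for (b). ∎

## III. Adversarial weights — the eigenvalues

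### A. How far the eigenvalues can be moved

#### 1. The master inequality

**Theorem 1.** *Let $L/N\to\alpha\in[0,\infty)$. Almost surely, every limit pair $(\mu,\nu)$ satisfies*
$$P_\nu\le P_\mu\ \text{ on }\mathbb C,\qquad\mu\{P_\nu<P_\mu\}\le\alpha, \tag{5}$$
*and $|\nu(A)-\mu(A)|\le\alpha$ for all Borel sets $A$.*

**Remark 1.** For $L=o(N)$, the master equation therefore holds simultaneously for all weights.

**Remark 2.** The proof is a union bound over a net of mesh $e^{-\kappa N}$, which has about $e^{2\alpha\kappa N^2}$ points. Lowering the potential by $\kappa$ on a set of $\mu$-mass $\beta$ will be shown to cost $e^{-2\beta\kappa N^2}$, provided the shifted singular values stay typical.

This proviso matters. The unrestricted Coulomb gas cost of a small smooth deformation [20] is only quadratic in its amplitude, which would not give (5).

#### 2. Counting invariant flags

Fix $K\ge2$, and write $N=n_1+\dots+n_K$ with $|n_a-N/K|<1$. Let $\mathcal T$ be the space of block upper triangular matrices with these block sizes. For $\mathbf Y\in\mathcal T$ with diagonal blocks $\mathbf A_a$, put
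$$J_{ab}(\mathbf Y)=\prod_{\lambda\in\operatorname{spec}\mathbf A_a}\ \prod_{\lambda'\in\operatorname{spec}\mathbf A_b}|\lambda-\lambda'|,\qquad J=\prod_{a<b}J_{ab}^2 .$$

Fix also $\varepsilon\in(0,\frac12]$, and let $\rho=1-\varepsilon$. Let $\mathbf V$ be block diagonal with independent unitary blocks, each distributed as
$$(1+\rho\mathbf U)^{-1}(\mathbf U+\rho),\qquad\mathbf U\text{ a CUE matrix}. \tag{6}$$
Define $\bar J(\mathbf Y)=\mathbb E_{\mathbf V}J(\mathbf V\mathbf Y)$. Both $J$ and $\bar J$ are invariant under conjugation by block diagonal unitaries.

Let $\mathbf X$ have simple spectrum. Each ordered partition $\pi$ of its eigenvalues into groups of sizes $n_a$ gives a block Schur form $\mathbf Y_\pi\in\mathcal T$, unique up to such a conjugation. Let $Q_{K,\varepsilon}(\mathbf X)$ be the ratio $\bar J(\mathbf Y_\pi)/J(\mathbf Y_\pi)$ for the partition by increasing modulus, with ties broken by any fixed rule.

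The next argument adapts the count of invariant subspaces by Dedieu and Shub [21].

**Lemma 4.** *If $\mathbf X$ has a Lebesgue density $p$ invariant under left and right multiplication by unitaries, then $\mathbb E\,Q_{K,\varepsilon}(\mathbf X)\le K^N$.*

*Proof.* For $F\ge0$ on $\mathcal T$, invariant under block diagonal unitary conjugation, the block Schur change of variables reads
$$\int\sum_\pi F(\mathbf Y_\pi)\,d\mathbf X=c\int_{\mathcal T}FJ\,d\mathbf Y,$$
with $c$ depending only on the block sizes. Indeed, the derivative transverse to $\mathcal T$ is a triangular operator. Its diagonal entries are the Sylvester maps $\mathbf H\mapsto\mathbf H\mathbf A_a-\mathbf A_b\mathbf H$ for $a<b$, whose real determinants are $J_{ab}^2$.

Taking $F=p$ shows that $c\int pJ$ is the number of partitions, which is at most $K^N$. Taking $F=p\bar J/J$ gives
$$\mathbb E\sum_\pi\frac{\bar J(\mathbf Y_\pi)}{J(\mathbf Y_\pi)}=c\,\mathbb E_{\mathbf V}\int_{\mathcal T}p(\mathbf Y)J(\mathbf V\mathbf Y)\,d\mathbf Y=c\int_{\mathcal T}pJ\,d\mathbf Y .$$
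The last step holds because $\mathbf Y\mapsto\mathbf V\mathbf Y$ is an isometry of $\mathcal T$ that preserves $p$. ∎

#### 3. Regularization by a unitary factor

Śniady [10] showed that a small Gaussian perturbation restores the Brown measure. The multiplier (6) has a similar effect. Write $\sigma_i(\cdot)$ for the singular values in decreasing order.

**Lemma 5.** *Let $\mathbf V$ be an $n\times n$ matrix distributed as in (6). For every $n\times n$ matrix $\mathbf A$ and every $z\ne0$,*
$$\mathbb E\log|\det(\mathbf V\mathbf A-z)|\ge\sum_{i=1}^n\log\max\Big(\sigma_i(\rho\mathbf A-z),\frac{\varepsilon^2|z|}3\Big)-\varepsilon n .$$

*Proof.* I first show that for any $\mathbf W$ and $0\le k\le n$,
$$\mathbb E\log|\det(\mathbf U\mathbf W+1)|\ge\sum_{i\le k}\log\sigma_i(\mathbf W)-k\log\frac e\varepsilon-\varepsilon n. \tag{7}$$
Suppose a polynomial has degree at most one in each variable. By Jensen's formula, applied to one variable at a time, the mean of its log-modulus over the torus is at least the log-modulus of any coefficient.

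In law, $\mathbf U=\mathbf U'\boldsymbol\Theta\mathbf U''$, where $\mathbf U',\mathbf U''$ are CUE matrices, $\boldsymbol\Theta=\operatorname{diag}(\theta_i)$ has uniform unimodular entries, and all are independent. The coefficient of $\theta_1\cdots\theta_k$ in the determinant is the leading $k\times k$ minor of $\mathbf U''\mathbf W\mathbf U'$.

That matrix has the law of $\mathbf U''\boldsymbol\Theta\operatorname{diag}(\sigma_i(\mathbf W))\mathbf U'$. Expand its minor by Cauchy–Binet and take the coefficient of $\theta_1\cdots\theta_k$ again. The left side of (7) is thus at least
$$\sum_{i\le k}\log\sigma_i(\mathbf W)+\mathbb E\log|d_k|^2,$$
where $d_k$ is the leading $k\times k$ minor of a CUE matrix.

For $0<k<n$, the variable $|d_k|^2$ is distributed as a product of independent $\operatorname{Beta}(j,n-k)$ variables, $1\le j\le k$. Therefore
$$-\mathbb E\log|d_k|^2=\sum_{j=1}^k\sum_{i=j}^{n-k+j-1}\frac1i\le k\Big(2+\log\frac nk\Big)\le k\log\frac e\varepsilon+\varepsilon n .$$
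For $k=0$ or $n$ we have $|d_k|=1$. This proves (7).

Now put $\mathbf C=\rho\mathbf A-z$. In the lemma, the left side is upper semicontinuous in $\mathbf A$ and the right side is continuous. So we may assume that $\mathbf C$ is invertible. Then
$$(1+\rho\mathbf U)(\mathbf V\mathbf A-z)=(\mathbf U\mathbf W+1)\mathbf C,\qquad\mathbf W=\rho^{-1}+\zeta\mathbf C^{-1},\qquad\zeta=(\rho^{-1}-\rho)z .$$
Moreover $|\zeta|\ge2\varepsilon|z|$ and $\mathbb E\log|\det(1+\rho\mathbf U)|=0$.

Let $k$ count the singular values $\sigma$ of $\mathbf C$ below $\varepsilon^2|z|/3$. For each of them, the corresponding singular value of $\mathbf W$ is at least $|\zeta|/\sigma-2\ge\varepsilon|z|/\sigma$. Adding $\log|\det\mathbf C|$ to (7) therefore replaces each such $\log\sigma$ by at least $\log(\varepsilon^2|z|/e)$. ∎

#### 4. A deterministic energy estimate

**Lemma 6.** *Let $\mathbf X_N$ be invertible matrices with simple spectra and uniformly bounded norms, whose eigenvalue distributions converge to $\nu'$. Suppose that for every $z$ the singular value distribution of $\mathbf X_N-z$ converges to the law of $|y-z|$. Suppose also that the Brown measure $\mu$ of $y$ has potential bounded below. Then*
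$$\sup_{K\ge2,\ \varepsilon\in\{1/2,1/3,\dots\}}\ \limsup_N\ N^{-2}\log Q_{K,\varepsilon}(\mathbf X_N)\ \ge\ I(\mu)-I(\nu').$$

*Proof.* Both sides are unchanged by scaling, so assume $\|\mathbf X_N\|\le\frac12$. Logarithms of distances within the disk $|z|\le\frac12$ are nonpositive. Fix $K$ and $\varepsilon$. Let $\mathbf Y$ be the block Schur form of $\mathbf X_N$ ordered by increasing modulus.

**Step 1: the limiting blocks.** Pass to a subsequence along which $\mathbf Y$ and the block projections converge jointly in $*$-moments. The limit of $\mathbf Y$ is block triangular and has Brown measure $\mu$. Let $x_a$ be the limit of $\rho\mathbf A_a$, and $\mu_a$ its Brown measure.

By (P4), $K^{-1}\sum_a\mu_a$ is $\mu$ dilated by $\rho$. Since $I(\mu_a)\le0$,
$$\frac1{K^2}\sum_{a\ne b}I(\mu_a,\mu_b)\ge I(\mu)+\log\rho,\qquad\frac1K\sum_aP_{\mu_a}(0)=P_\mu(0)+\log\rho. \tag{8}$$
In particular each $P_{\mu_a}(0)$ is finite. So $x_a$ has trivial kernel and $\mu_a\{0\}=0$.

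**Step 2: one block.** Uniformly for $0<|z|\le\frac12$,
$$\frac1{n_a}\mathbb E\log|\det(\mathbf V_a\mathbf A_a-z)|\ge P_{\mu_a}(z)+\varepsilon\log|z|-\varepsilon-o(1). \tag{9}$$
To see this, choose $c\in(0,1)$ so that, for large $N$, at most $\varepsilon n_a$ singular values of $\rho\mathbf A_a$ lie in $[0,2c]$. Put $\eta=\varepsilon^2c/3$. By equicontinuity in $z$,
$$\frac1{n_a}\sum_i\log\max(\sigma_i(\rho\mathbf A_a-z),\eta)\longrightarrow\tau\log\max(|x_a-z|,\eta)\ge P_{\mu_a}(z)$$
uniformly on the disk.

For $|z|\ge c$, the cutoff in Lemma 5 is at least $\eta$, and (9) follows. For $|z|<c$, lowering the cutoff from $\eta$ to $\varepsilon^2|z|/3$ affects at most $\varepsilon n_a$ terms. Each drops by at most $\log(c/|z|)\le-\log|z|$, and (9) follows again.

**Step 3: two blocks.** Let $a<b$, and let $\zeta_j$ be the eigenvalues of $\mathbf V_b\mathbf A_b$. Then
$$J_{ab}(\mathbf V\mathbf Y)=\prod_j|\det(\mathbf V_a\mathbf A_a-\zeta_j)|,\qquad\prod_j|\zeta_j|=|\det\mathbf A_b|,$$
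and
$$\sum_jP_{\mu_a}(\zeta_j)=\int\log|\det(\mathbf V_b\mathbf A_b-z)|\,d\mu_a(z).$$
Apply (9) first to block $a$, conditionally on $\mathbf V_b$, and then to block $b$ under the integral. This gives
$$\frac{\mathbb E\log J_{ab}(\mathbf V\mathbf Y)}{n_an_b}\ge I(\mu_a,\mu_b)+\varepsilon P_{\mu_a}(0)+\frac\varepsilon{n_b}\log|\det\mathbf A_b|-2\varepsilon-o(1).$$

The determinant on the right may be extremely small. However, the ordering by modulus gives
$$J_{ab}(\mathbf Y)\le2^{n_an_b}|\det\mathbf A_b|^{n_a}.$$
Insert this, sum over $a<b$, and use (8) and Jensen's inequality:
$$N^{-2}\log\bar J(\mathbf Y)\ge I(\mu)+\varepsilon N^{-2}\log J(\mathbf Y)-C_0\varepsilon-o(1). \tag{10}$$
Here $C_0$ depends only on $P_\mu(0)$.

**Step 4: the unperturbed product.** Let $I_T$ be the energy with kernel $\max(\log|z-\zeta|,-T)$. Pairs within one block form a fraction $1/K+o(1)$ of all pairs, so
$$N^{-2}\log J(\mathbf Y)\le I_T(\nu')+T/K+o(1).$$
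Together with (10), this yields
$$\limsup_NN^{-2}\log Q_{K,\varepsilon}(\mathbf X_N)\ge I(\mu)-C_0\varepsilon-(1-\varepsilon)\big(I_T(\nu')+T/K\big).$$
Let $\varepsilon\to0$ and $K\to\infty$, and then $T\to\infty$. ∎

#### 5. Proof of Theorem 1

**Step 1: the union bound.** For $\kappa\in\{1,\frac12,\frac13,\dots\}$, take a deterministic $e^{-\kappa N}$-net $\mathcal N\subset\mathbb S$ with $|\mathcal N|\le(3e^{\kappa N})^{2L}$. Let $\mathbf G$ be an independent matrix, uniform on the unit ball of the operator norm. Put
$$\mathbf X(w')=\mathbf S(w')+e^{-\kappa N}\mathbf G,\qquad w'\in\mathcal N .$$
These matrices satisfy the hypothesis of Lemma 4. They are almost surely invertible with simple spectra.

By Markov's inequality, the probability that $Q_{K,\varepsilon}(\mathbf X(w'))>(eK)^N|\mathcal N|$ for some $w'\in\mathcal N$ is at most $e^{-N}$. So almost surely, for all the countably many triples $(\kappa,K,\varepsilon)$,
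$$\limsup_N\ \max_{w'\in\mathcal N}N^{-2}\log Q_{K,\varepsilon}(\mathbf X(w'))\le2\alpha\kappa. \tag{11}$$
Fix a realization for which (11) and the conclusions of Lemma 3 hold. The rest of the proof is deterministic.

**Step 2: the energy of a neighbor.** Let $(\mu,\nu)$ be a limit pair, and write $\mathbf S_N=\mathbf S(w_N)$. We may assume $s(w_N)\to y$ in $*$-moments. By Lemma 2, $\mu$ is the Brown measure of $y$.

Fix $\kappa$, and let $\mathbf X_N=\mathbf X(w_N')$ for a net point $w'_N$ nearest to $w_N$. Then
$$\|\mathbf X_N-\mathbf S_N\|\le(R+1)e^{-\kappa N}.$$
Pass to a subsequence along which the eigenvalue distribution of $\mathbf X_N$ has a limit $\nu'$. Lemmas 2, 3 and 6, combined with (11), give
$$I(\mu)-I(\nu')\le2\alpha\kappa. \tag{12}$$

**Step 3: comparing potentials.** Fix $z$ and $\eta>0$. Put $h_\eta(z)=\tau\log(|y-z|+\eta)$ and
$$g(t)=\det\big(\mathbf S_N-z+t(\mathbf X_N-\mathbf S_N)\big).$$
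On the disk $|t|\le\eta e^{\kappa N}/(R+1)$,
$$|g(t)|\le\prod_i\big(\sigma_i(\mathbf S_N-z)+\eta\big)=e^{Nh_\eta(z)+o(N)}.$$
The Schwarz lemma then gives $|g(1)-g(0)|\le e^{N(h_\eta(z)-\kappa)+o(N)}$.

By (P1), along a further subsequence $N^{-1}\log|g(0)|\to P_\nu(z)$ and $N^{-1}\log|g(1)|\to P_{\nu'}(z)$ for almost every $z$. Since $h_\eta\downarrow P_\mu$ as $\eta\downarrow0$,
$$P_\nu\le P_\mu,\qquad P_{\nu'}\le\max(P_\nu,P_\mu-\kappa).$$
These hold almost everywhere, and hence everywhere.

Write $\varphi=P_\mu-P_\nu$. By (P3) and (12),
$$\int\min(\varphi,\kappa)\,d\mu\le I(\mu)-I(\mu,\nu')\le\tfrac12\big(I(\mu)-I(\nu')\big)\le\alpha\kappa .$$
Divide by $\kappa$ and let $\kappa\to0$. This proves (5).

**Step 4: total variation.** If $\mu$ is absolutely continuous, Lemma 1 shows that $\nu$ and $\mu$ agree on $\{\varphi=0\}$. This set has mass at least $1-\alpha$, as required.

Otherwise, $\max_l|w_{N,l}|\to1$ by Lemma 2. By Lemma 3(a), $\mathbf S_N$ is then within $o(1)$ of a unitary matrix in operator norm, so $\nu$ is supported on the unit circle. In the open disk, $P_\nu$ is harmonic, is at most $P_\mu=0$, and vanishes at $0$. It therefore vanishes throughout the disk, and $\nu=\mu$. ∎

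### B. Constructing the weights

#### 1. Small solutions of polynomial equations

The proof below freezes coordinates one at a time, as in the Beck–Fiala argument [22].

**Lemma 7.** *Let $d\ge1$. If $m$ polynomials on $\mathbb C^{m+d}$ vanish at the origin, they have a common zero with $\sum_l|w_l|^2=1$ and $\max_l|w_l|\le d^{-1/2}$.*

*Proof.* Consider the points joined to $0$ by a path of common zeros inside the polydisk $\max_l|w_l|\le d^{-1/2}$. Choose such a point $w^*$ with the largest number $k$ of coordinates of modulus $d^{-1/2}$.

Suppose $k<d$, and fix those $k$ coordinates. The resulting $m+k$ equations have an irreducible component of positive dimension through $w^*$. It is path connected and unbounded. Follow a path in it until one more coordinate reaches modulus $d^{-1/2}$. This contradicts maximality.

So $k\ge d$ and $\|w^*\|\ge1$. The path from $0$ to $w^*$ therefore meets the unit sphere. ∎

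#### 2. The attainable laws

**Theorem 2.** *Let $L/N\to\alpha\in(0,\infty)$. Almost surely the following holds. For every compactly supported probability measure $\nu$ with*
$$\log|z|\le P_\nu(z)\le P_\gamma(z)\ \text{ on }\mathbb C,\qquad\gamma\{P_\nu<P_\gamma\}\le\alpha,$$
*there are small weights $w_N\in\mathbb S$ with $\nu_{w_N}\to\nu$.*

*In particular, a rotationally symmetric, compactly supported probability measure $\nu$ is a limit of $\nu_{w_N}$ along small weights if and only if it satisfies (5) with $\mu=\gamma$.*

*Proof.* A rotationally symmetric $\nu$ has $P_\nu(z)=\int\log\max(|z|,|\zeta|)\,d\nu(\zeta)\ge\log|z|$. So the second assertion follows from the first, Theorem 1 and Lemma 2.

Fix a realization for which the conclusions of Theorem 1 and Lemma 3 hold for the first $\lfloor\beta N\rfloor$ matrices, for every rational $\beta\in(0,\alpha)$. Then for every real $\beta\in[0,\alpha)$, the bound (5) holds with $\beta$ in place of $\alpha$ whenever only the first $\beta N+o(N)$ weights are nonzero.

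**Step 1: reduction.** The set of attainable laws is weakly closed, by a diagonal argument. For $0<t<1$, let $\nu^t$ and $\gamma^t$ denote the dilates by $t$. The measure
$$\nu_t=\gamma+t^3(\nu^t-\gamma^t)$$
is a probability measure, because $t^2\gamma^t\le\gamma$. It tends to $\nu$ as $t\to1$, and
$$(P_\gamma-P_{\nu_t})(z)=t^3(P_\gamma-P_\nu)(z/t).$$

The function $\psi=P_\gamma-\log|\cdot|$ equals $\int_{|z|}^\infty(1-r^2)_+\,dr/r$, so $t^2\psi(z/t)\le\psi(z)$. Since $P_\gamma-P_\nu\le\psi$, we get $P_{\nu_t}-\log|\cdot|\ge(1-t)\psi$.

Replacing $\nu$ by $\nu_t$, we may therefore assume that
$$P_\nu(z)>\log|z|\quad(0<|z|<1),\qquad\beta:=\gamma(\Omega)<\min(\alpha,1),$$
where $\Omega=\{P_\nu<P_\gamma\}$. This set lies in the open unit disk. Let $Z$ be its complement. By Lemma 1,
$$\nu=\nu|_\Omega+\gamma|_Z,\qquad\nu(\Omega)=\beta. \tag{13}$$

**Step 2: the weights.** Choose monic polynomials $p_N$ of degree $m=\lfloor\beta N\rfloor$, with zeros in the unit disk, such that their zero-counting measures divided by $N$ converge to $\nu|_\Omega$. Use only the first $m+\lceil\sqrt N\rceil$ matrices, and require that
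$$p_N(z)\ \text{ divides }\ r_w(z):=\det(z-\mathbf S(w))-z^N .$$
These are $m$ polynomial equations in $w$, and they hold at $w=0$. Lemma 7 supplies small solutions $w_N\in\mathbb S$.

Take any subsequence along which $\nu_{w_N}\to\nu_*$. By (P2), we may assume that $N^{-1}\log|r_{w_N}|$ converges to $v$, which is subharmonic or identically $-\infty$. The triangle inequality gives, almost everywhere,
$$P_{\nu_*}\le\max(v,\log|\cdot|),\qquad v\le\max(P_{\nu_*},\log|\cdot|)\le P_\gamma. \tag{14}$$
If $v\not\equiv-\infty$, divisibility shows that its Riesz measure $\omega$ satisfies $\omega\ge\nu|_\Omega$.

**Step 3: an upper bound on $v$.** The subharmonic function $\tilde v=\max(v,P_\nu)$ lies between $P_\nu$ and $P_\gamma$. It is therefore the potential of a probability measure $\tilde\omega$, and Lemma 1 gives $\tilde\omega|_Z=\gamma|_Z$.

Also, $\tilde v-P_{\nu|_\Omega}$ is almost everywhere a maximum of subharmonic functions, so $\tilde\omega\ge\nu|_\Omega$. By (13), $\tilde\omega=\nu$. Hence $v\le P_\nu$, and (14) gives $P_{\nu_*}\le P_\nu$.

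**Step 4: Theorem 1 forces equality.** The set $\{P_{\nu_*}<P_\gamma\}$ contains $\Omega$. By Theorem 1 its $\gamma$-mass is at most $\beta=\gamma(\Omega)$. So $P_{\nu_*}=P_\gamma$ holds $\gamma$-a.e. on $Z$.

Now $\gamma(Z)>0$, and $P_\gamma>\log|\cdot|$ in the open disk. By (14), $v\not\equiv-\infty$ and $v=P_\gamma$ holds $\gamma$-a.e. on $Z$. Lemma 1 gives $\omega\ge\gamma|_Z$, so $\omega\ge\nu$ by (13).

Thus $v-P_\nu$ agrees almost everywhere with a nonpositive subharmonic function on $\mathbb C$, which must be constant. It vanishes on a set of positive area, so $v=P_\nu$.

Since $P_\nu>\log|\cdot|$ almost everywhere in the disk, (14) now gives $P_{\nu_*}=P_\nu$ there. So $\nu_*$ and $\nu$ agree on the open disk, which carries all the mass of $\nu$. Hence $\nu_*=\nu$. ∎

### C. Examples

#### 1. Example 1: Zero eigenvalues and the exact displaced fraction

Let $m=\min(L-1,N)$, and apply Lemma 7 to the coefficients of $1,z,\dots,z^{m-1}$ in $\det(z-\mathbf S(w))$. For every realization, some $w\in\mathbb S$ makes $0$ an eigenvalue of multiplicity at least $m$. If $L>N$, the sum can be made nilpotent with $\max_l|w_l|\le(L-N)^{-1/2}$.

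Theorem 1 says that no choice of weights displaces more mass than this. To state it precisely, let $A^\delta$ be the open $\delta$-neighborhood of $A$, and put
$$D_\delta(N)=\sup_{w\in\mathbb S}\ \sup_{A\ \rm Borel}\big[\nu_w(A)-\mu_w(A^\delta)\big].$$

**Corollary.** *If $L/N\to\alpha<\infty$, then almost surely, for every $\delta>0$,*
$$\min(\alpha,1)-\delta^2\le\liminf_ND_\delta(N)\le\limsup_ND_\delta(N)\le\min(\alpha,1).$$
*For an arbitrary sequence $L(N)$, the Lévy–Prokhorov distance between $\nu_w$ and $\mu_w$ tends to zero uniformly on $\mathbb S$, almost surely, if and only if $L=o(N)$.*

*Proof.* Take $A=\{0\}$ and the weights just constructed. Lemma 2 gives $D_\delta(N)\ge m/N-\delta^2$. This proves the lower bound and the necessity of $L=o(N)$.

For the upper bound, choose nearly maximizing weights and pass to a limit pair $(\mu,\nu)$. For $0<\delta'<\delta/2$ and large $N$, every Borel set satisfies
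$$\nu_{w_N}(A)\le\nu(A^{\delta'})+\delta'\le\mu(A^{\delta'})+\alpha+\delta'\le\mu_{w_N}(A^\delta)+\alpha+2\delta'.$$
Let $\delta'\to0$. The case $\alpha=0$ gives the sufficiency of $L=o(N)$. ∎

#### 2. Example 2: Many rings

Let $\alpha>0$. Choose finitely many centered annuli in the unit disk, with disjoint closures and total $\gamma$-mass at most $\alpha$. Move the mass of each annulus uniformly onto the circle whose log-radius is the mean of $\log|z|$ over that annulus.

The potential is unchanged off the annuli. On them it can only decrease, by convexity of $x\mapsto\max(\log|z|,x)$. Theorem 2 therefore realizes this law with small weights.

The limit is rotationally symmetric and can have any finite number of rings. Yet $\mathbf S^\dagger\mathbf S$ still follows the Marčenko–Pastur law, by Lemmas 2 and 3. So neither the single ring property nor the relation between the two spectra used in [1, Sec. IV A] extends to these weights.

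#### 3. Example 3: A slightly smaller disk

Let $\nu$ be uniform on the centered disk of radius $r<1$. Then $P_\nu<P_\gamma$ throughout the open unit disk. By Theorems 1 and 2, small weights produce this law if and only if $\alpha\ge1$, however close $r$ is to $1$. Shrinking the circular law by one percent thus takes asymptotically as many summands as making the sum nilpotent.

## IV. Adversarial weights — the singular values

**Theorem 3.** *The Lévy–Prokhorov distance between the singular value distribution of $\mathbf S(w)$ and the law of $|s(w)|$ tends to zero uniformly on $\mathbb S$, almost surely, if and only if $L=o(N^2)$.*

*Proof.* Sufficiency follows from Lemma 3(b) at $z=0$, since every sequence $s(w_N)$ has a convergent subsequence.

For necessity, let $k=\min(\lfloor(L-1)/N\rfloor,N)$. The vanishing of the first $k$ columns of $\mathbf S(w)$ is a system of $kN<L$ homogeneous linear equations, so it has a solution in $\mathbb S$. This puts mass at least $k/N$ at zero, and $\limsup k/N>0$ unless $L=o(N^2)$. By Lemma 2, the predicted mass of $[0,\eta]$ is at most $2\eta$ for every $\eta$. ∎

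## V. Conclusions

### A. Summary

#### 1. Main results

- The two laws of [1] hold uniformly over unit complex weight vectors exactly when $L=o(N)$ for the eigenvalues, and $L=o(N^2)$ for the singular values.
- For $L/N\to\alpha<\infty$, every limit pair obeys the master inequality (5), and the maximal displaced fraction of the eigenvalues is $\min(\alpha,1)$.
- For small weights and rotationally symmetric laws, (5) is also sufficient.

#### 2. Method

The upper bound uses no estimate on the least singular value. It rests on the fact that a matrix with simple spectrum has at most $K^N$ invariant flags with $K$ steps of given sizes. Suppose the eigenvalues have smaller energy $I$ than the Brown measure. Then a measure-preserving rotation of the Schur blocks increases the Jacobian by a factor exponential in $N^2$, so such matrices must be correspondingly rare.

### B. Open problems

- Theorem 2 assumes $P_\nu\ge\log|z|$, and I do not know whether this can be dropped. A test case is to collapse the mass of a small off-center disk onto its center.
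- The construction uses complex weights. The optimal displaced fraction for nonnegative weights, or for weights of equal modulus, remains to be found. Theorem 1 bounds it in both cases.
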